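# Dynamic Critical Exponents for the Berretti–Sokal Algorithm: Long-Range Walks and Sub-Cayley Trees

Claude

*Autonomous unpublished manuscript*

For random walk with inward drift on a sub-Cayley tree with $c_N\sim\mu^NN^{\gamma-1}$ vertices at level $N$, Sokal and Thomas proved that the autocorrelation time obeys $\langle N\rangle^2\lesssim\tau\lesssim\langle N\rangle^{1+\gamma}$. We improve both bounds by a power for the self-avoiding walk on $\mathbb Z$ with symmetric step weights of order $|s|^{-1-\alpha}$, $1/2<\alpha<1$. For this model $\tau\gtrsim\langle N\rangle^{2+\varepsilon}$ unconditionally, so the Berretti–Sokal conjecture $\tau\asymp\langle N\rangle^2$ fails for it. Moreover $\tau\lesssim\langle N\rangle^{1+\gamma-\varepsilon}$ if $c_N\asymp\mu^NN^{\gamma-1}$. We also show that the dynamic exponents of unweighted sub-Cayley trees with $c_N\asymp\mu^NN^{\gamma-1}$ fill exactly the interval $[\max(2,\gamma),\,1+\gamma]$.

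**KEY WORDS:** Self-avoiding walk; long-range model; Monte Carlo; spectral gap; dynamic critical exponent; Hardy inequality; relative entropy.

## 1. INTRODUCTION

The cost of a Monte Carlo simulation near a critical point is governed by the dynamic critical exponent of the algorithm. This exponent is seldom known rigorously, even when the moves are very simple.

The algorithm of Berretti and Sokal [1] for the self-avoiding walk (SAW) is a basic example. It adds or removes one step at the end of the walk, and samples walks of all lengths with an activity $\beta$ per step. The mean length $\langle N\rangle$ diverges as $\beta$ increases to $\beta_c=\mu^{-1}$. Because the length moves roughly diffusively, Berretti and Sokal conjectured that the autocorrelation time $\tau$ has order $\langle N\rangle^2$.

Sokal and Thomas [2] treated the algorithm as a random walk on a *sub-Cayley tree*, that is, a rooted tree into which the descendants of every vertex can be embedded. They bounded $\tau$ in terms of the generating function $Z(\beta)=\sum c_N\beta^N$, where $c_N$ counts the vertices of level $N$. For $c_N\sim\mu^NN^{\gamma-1}$ they obtained

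$$\langle N\rangle^2\lesssim\tau\lesssim(1-\beta\mu)^{-1}Z(\beta)\asymp\langle N\rangle^{1+\gamma}\tag{1.1}$$

Lawler and Sokal [3] obtained the upper exponent $2\gamma$ from a Cheeger inequality, and Randall and Sinclair [4] analyzed a variant with length-dependent activities. For the nearest-neighbor SAW in $d\ge5$ one has $\gamma=1$ [5], and the two sides of (1.1) agree. For $\gamma>1$, Sokal and Thomas expected the conjecture to fail and left the true behavior open. We know of no later improvement of either exponent, and of no SAW model for which the conjecture has been disproved.

Our main result improves both exponents for a SAW below its upper critical dimension. Consider strictly self-avoiding walks on $\mathbb Z$ in which a step $s$ has weight $J(s)=J(-s)\asymp|s|^{-1-\alpha}$. The tree is now weighted, but the upper bound in (1.1) carries over (Section 2). The range $1/2<\alpha<1$ is the one in which non-mean-field long-range exponents are predicted [6]. It was recently simulated with an irreversible version of the algorithm [7]. Throughout this range we prove that

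$$\langle N\rangle^{2+\varepsilon}\lesssim\tau\lesssim(1-\beta\mu)^{-1+\varepsilon}Z(\beta)\tag{1.2}$$

for some $\varepsilon>0$. No small parameter and no scaling hypothesis are needed. If $c_N\asymp\mu^NN^{\gamma-1}$, the right side has order $\langle N\rangle^{1+\gamma-\varepsilon}$.

Our second result determines what the sub-Cayley property alone can give. Let $z=\lim\log\tau/\log\langle N\rangle$ when the limit exists. Among unweighted sub-Cayley trees with $c_N\asymp\mu^NN^{\gamma-1}$, the possible values of $z$ are exactly those with

$$\max(2,\gamma)\le z\le1+\gamma\tag{1.3}$$

In particular, for $1<\gamma<2$ both bounds in (1.1) are attained. An improvement such as (1.2) must therefore use the geometry of the walks.

We do not find the exact exponent of the long-range model. Our proof uses long steps in an essential way, and the nearest-neighbor SAW in $d=2,3,4$ remains open.

## 2. PRELIMINARIES

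In this section we define the chain and reduce its spectral gap to static sums. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Statements about $\tau$ refer to $\beta\uparrow\beta_c$.

Let $G$ be a countable tree of infinite height, with vertex set $V$ and root $\mathbf 0$. Write $|x|$ for the level of $x$ and $x^-$ for its parent. Write $x\preceq y$ if $y$ belongs to the set $V_x$ of descendants of $x$, which includes $x$ itself.

The edge from $x^-$ to $x$ has a weight $j(x)>0$. We assume that the edges from any vertex to its children have total weight at most $M_c<\infty$. The tree is *unweighted* if $j\equiv1$. It is *sub-Cayley* if each $V_x$ embeds in $G$, preserving edges and weights and sending $x$ to $\mathbf 0$. Put

$$w(x)=\prod_{\mathbf 0\ne y\preceq x}\beta j(y),\qquad Z=\sum_xw(x)=\sum_Nc_N\beta^N,\qquad\pi=w/Z$$

All our trees are sub-Cayley. Thus $c_N$ is submultiplicative, and $c_N\ge\mu^N$ with $\mu=\lim c_N^{1/N}$. For $\beta<\beta_c=\mu^{-1}$ we set $\delta=1-\beta\mu$, so that $Z\ge1/\delta$.

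Fix $M\ge1+\beta_cM_c$. From $x$ the chain moves to $x^-$ with probability $1/M$ (if $x\neq\mathbf 0$), moves to a child $y$ with probability $\beta j(y)/M$, and otherwise stays. It is reversible for $\pi$. We take $\tau$ to be the inverse spectral gap:

$$\tau=M\sup_f\frac{Z\operatorname{Var}_\pi(f)}{\sum_{x\ne\mathbf 0}w(x)[f(x)-f(x^-)]^2}\tag{2.1}$$

The time $\tau'_{\exp}=-1/\log(1-1/\tau)$ of [2] differs from $\tau$ by at most 1.

Define

$$Z_x=\sum_{y\succeq x}\frac{w(y)}{w(x)},\qquad\bar N_x=\frac1{Z_x}\sum_{y\succeq x}\frac{w(y)}{w(x)}Z_y,\qquad S_x=\frac1{Z_x}\sum_{y\succeq x}\frac{w(y)}{w(x)}Z_y^2$$

Exchanging sums shows that $\bar N_x-1$ is the mean of $|y|-|x|$ under $\pi(\cdot\mid V_x)$. We abbreviate $\bar N=\bar N_{\mathbf 0}=1+\langle N\rangle$. The sub-Cayley property and the Schwarz inequality give

$$Z_x\le Z,\qquad\bar N\le Z,\qquad\bar N^2\le S_{\mathbf 0}\tag{2.2}$$

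Let $I$ be the operator $(Ig)(x)=\sum_{y\preceq x}g(y)$ on $l^2(w)$. The next proposition is a form of the known characterization of Hardy's inequality on trees [8]. See [9, 10] for the use of such inequalities to estimate spectral gaps.

**Proposition 2.1.**

(a) $\tau\le M\|I\|^2\le4M\sup_xS_x$.

(b) Let $U$ be a nonempty set that contains all descendants of its members and has $\pi(U)\le1/2$. Then

$$\tau\ge\frac M{2w(U)}\sum_{y\in U}w(y)Z_y^2$$

(c) If $V\setminus\{\mathbf 0\}$ is a disjoint union of such sets, then $\tau\ge\frac M2(S_{\mathbf 0}-Z)$.

*Proof.* (a) We have $f-f(\mathbf 0)=Ig$, where $g(x)=f(x)-f(x^-)$ and $g(\mathbf 0)=0$. This gives the first inequality.

For $\phi\ge0$ let $[\phi]_y$ be the $w$-average of $\phi$ over $V_y$, so that $(I^*\phi)(y)=Z_y[\phi]_y$. Put $\phi^*(x)=\max_{y\preceq x}[\phi]_y$. The minimal vertices $x$ with $[\phi]_x>\lambda$ have disjoint sets $V_x$, whose union is $\{\phi^*>\lambda\}$. Hence

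$$\sum_{y:[\phi]_y>\lambda}w(y)Z_y^2\le\big(\sup_xS_x\big)\,w\{\phi^*>\lambda\}$$

Integrate against $2\lambda\,d\lambda$ and use Doob's inequality $\|\phi^*\|^2\le4\|\phi\|^2$.

(b) Take a finite $F\subset U$, and let $g(y)=Z_y1_F(y)$ and $f=Ig$. Then $f$ vanishes off $U$, and $\sum wf=\sum wg^2=\sum_Fw(y)Z_y^2=:\Sigma$. By the Schwarz inequality,

$$Z\operatorname{Var}_\pi(f)\ge\Sigma^2\left(\frac1{w(U)}-\frac1Z\right)\ge\frac{\Sigma^2}{2w(U)}$$

Insert this in (2.1) and let $F$ increase to $U$.

(c) Multiply (b) by $w(U)$ and sum over the sets. ∎

*Remark.* For $\kappa>1$ the Schwarz inequality gives $(Ig)(x)^2\le\frac\kappa{\kappa-1}\sum_{y\preceq x}\kappa^{|x|-|y|}g(y)^2$. Summing against $w(x)$ yields $\tau\le M\kappa Z(\kappa\beta)/(\kappa-1)$. Up to a constant this is the upper bound of [2], which therefore holds for weighted trees as well.

## 3. LONG-RANGE SELF-AVOIDING WALK ON THE INTEGERS

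Fix $1/2<\alpha<1$. Let $J$ be a probability distribution on $\mathbb Z\setminus\{0\}$ with

$$J(s)=J(-s)\asymp|s|^{-1-\alpha}\qquad\text{for all }s\ne0\tag{3.1}$$

A *path* is a finite sequence $v=(v_0,\dots,v_n)$ of distinct integers, with weight $w(v)=\prod_i\beta J(v_i-v_{i-1})$. A *walk* is a path that starts at 0. Ordered by extension, the walks form a weighted sub-Cayley tree. The chain of Section 2 on this tree is the Berretti–Sokal algorithm, with new steps proposed according to $J$.

**Theorem 3.1.** Assume (3.1) with $1/2<\alpha<1$. There are $\varepsilon,c,C>0$, depending only on $J$, such that for $\beta_c/2\le\beta<\beta_c$,

$$c\,\langle N\rangle^{2+\varepsilon}\le\tau/M\le C\,(1-\beta\mu)^{-1+\varepsilon}Z(\beta)\tag{3.2}$$

If $c_N\asymp\mu^NN^{\gamma-1}$, then $Z\asymp\delta^{-\gamma}$ and $\langle N\rangle\asymp\delta^{-1}$. This gives:

**Corollary 3.1.** If in addition $c_N\asymp\mu^NN^{\gamma-1}$, then $\langle N\rangle^{2+\varepsilon}\lesssim\tau\lesssim\langle N\rangle^{1+\gamma-\varepsilon}$.

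Here is the plan of the proof. The sum $S_x$ counts three walks issuing from one site, two of which must avoid the third. We examine it one spatial scale at a time. Long steps let us remove the part of a walk that crosses an annulus, or insert a new part, at a bounded cost in weight (Lemmas 3.1–3.3). Because $\alpha>1/2$, independently inserted parts collide with probability bounded below on a positive fraction of the scales (Lemma 4.1). Each such scale reduces $S_x$ by a constant factor, which gives the upper bound.

Collisions also favor walks that jump over many scales at once. Such jumps are therefore more frequent as seen from an interior site of a long walk than as seen from its end (Lemma 5.2). The relative entropy of these two views grows like $\log Z$, and its exponential bounds $\tau/\langle N\rangle^2$ from below (Lemma 5.1).

The surgery plays the role of the separation lemmas in the theory of intersection exponents. The lower bound is analogous to Lawler's strict concavity theorem for Brownian intersection exponents [11].

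In Sections 3–5 the constants $c,C$ depend only on $J$, and radii are positive integers unless stated otherwise. Increasing walks show that $1/2\le\mu\le1$. Thus $1/2\le\beta\le2$ and $Z\ge2$. Put

$$\xi=Z^{1/\alpha},\qquad B_r=\{a\in\mathbb Z:|a|\le r\},\qquad J_r(s)=\beta J(s)\min(1,|s|/r)$$

Since $\alpha<1$,

$$\sum_sJ_r(s)\le Cr^{-\alpha}\tag{3.3}$$

Let $\Gamma(a)$ be the total weight of the walks ending at $a$. Bounds of the following form are known for long-range percolation [12], and for weakly self-avoiding walk with $\alpha$ slightly above $1/2$ [13]. Truncating the long steps is likewise a method from long-range percolation [12].

**Lemma 3.1.** We have $\Gamma(a)\le C(1+|a|)^{\alpha-1}$. Consequently the sum of $\Gamma$ over any interval of $n$ sites is at most $Cn^\alpha$, and

$$(\Gamma*J_r)(a)\le Cr^{-\alpha}|a|^{\alpha-1}\qquad\text{for }|a|\ge r\tag{3.4}$$

*Proof.* Let $\Omega_r$ be the set of walks with no step longer than $r$, and let $\chi_r=w(\Omega_r)$. Let $\ell(u)$ be the sum of the step lengths of $u$. Cutting at a step and using (3.3), we get

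$$\sum_{u\in\Omega_r}w(u)\ell(u)\le C_1\chi_r^2r^{1-\alpha}\tag{3.5}$$

With $\lambda=\max(r,2C_1\chi_rr^{1-\alpha})$, the walks of $\Omega_r$ with $\ell\le\lambda$ therefore have weight at least $\chi_r/2$.

Join any number of them by steps $s>2\lambda$. Each piece lies entirely to the right of the one before, so the result is self-avoiding. It determines the pieces, because only the joining steps are longer than $r$. Since $Z<\infty$, we must have $(\chi_r/2)\sum_{s>2\lambda}\beta J(s)<1$. Thus $\chi_r\le C\lambda^\alpha$. For either value of $\lambda$ this implies $\chi_r\le Cr^\alpha$.

Now let $a\ne0$ and $r\in\{1,2,4,\dots\}$. Consider the walks ending at $a$ whose longest step has length in $(r/2,r]$. Removing such a step leaves two members $u,v$ of $\Omega_r$, up to translation, and these determine the step. The weight is therefore at most $Cr^{-1-\alpha}\chi_r^2\le Cr^{\alpha-1}$. If $r\le|a|/2$, then also $\ell(u)+\ell(v)\ge|a|/2$, and (3.5) improves the bound to $Cr^\alpha/|a|$. Summing over $r$ proves the first assertion.

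In (3.4), the steps with $|s|\le|a|/2$ contribute at most $Cr^{-\alpha}|a|^{\alpha-1}$ by (3.3). The steps with $h<|s|\le2h$ contribute at most $Ch^{-1-\alpha}h^\alpha$. So all steps with $|s|>|a|/2$ contribute at most $C/|a|\le Cr^{-\alpha}|a|^{\alpha-1}$. ∎

For $r<R\le\infty$, let $\mathcal M(r,R)$ be the set of nonempty paths contained in $B_R\setminus B_r$. For such a path put

$$\hat w(v)=|v_0|^{-1-\alpha}w(v),\qquad\text{and put }\hat w(\emptyset)=1$$

Let $u\subset B_r$ be a walk, $m\in\mathcal M(r,R)\cup\{\emptyset\}$ and $v\in\mathcal M(R,\infty)\cup\{\emptyset\}$. Listing their sites in order, with no translation, gives a walk $umv$. This walk determines $u$, $m$ and $v$. Each joining step has length at most twice the modulus of the site where it lands, so

$$w(umv)\ge c\,w(u)\hat w(m)\hat w(v)\tag{3.6}$$

**Lemma 3.2.** We have $\hat w(\mathcal M(r,\infty))\ge cr^{-\alpha}Z$ for all $r$. There is an integer $D\ge4$, depending only on $J$, such that

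$$\hat w(\mathcal M(r,R))\ge c(R/r)^\alpha\qquad\text{whenever }4Dr\le R\le\xi$$

*Proof.* Let $Y_R$ be the weight of the walks contained in $B_R$. Cut every other walk at its first step out of $B_\rho$, and average over $\rho\in\{1,\dots,R\}$. A given step $s$ leaves $B_\rho$ for at most $\min(R,|s|)$ of these radii. Hence $Z\le Y_R+Y_R\big(\sum_sJ_R(s)\big)Z$. By (3.3), $Y_R\ge cR^\alpha$ for $R\le\xi$.

Next let $Dr\le a\le2Dr$, and consider the paths from $a$ that visit $B_r$. Cut each at its first step into $B_\rho$, and average over $r\le\rho<2r$. By (3.4), the parts up to and including that step have averaged weight at most

$$\sum_{b\in B_{2r}}(\Gamma*J_r)(b-a)\le CD^{\alpha-1}$$

The remainder has weight at most $Z$. If it stays in $B_R$, it has weight at most $CR^\alpha$.

The paths from $a$ in $\mathcal M(r,\infty)$ thus have weight at least $(1-CD^{\alpha-1})Z$. Those in $\mathcal M(r,R)$ have weight at least $Y_{\lfloor R/2\rfloor}-CD^{\alpha-1}R^\alpha$. Fix $D$ large, multiply by $a^{-1-\alpha}$, and sum over $a$. ∎

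For a walk $y$, let $\operatorname{in}_\rho(y)$ be its longest initial segment contained in $B_\rho$. Let $\operatorname{out}_\rho(y)$ be its longest final segment disjoint from $B_\rho$, which may be empty.

**Lemma 3.3.** Let $r$ be even and $R\ge4r$. Let $\rho$ and $\rho'$ be independent uniform integers in $(r/2,r]$ and $[R,2R)$, respectively. For every walk $u\subset B_r$ and every $v\in\mathcal M(R,\infty)\cup\{\emptyset\}$,

$$\mathbb E\,w\{y:\operatorname{in}_\rho(y)=u,\ \operatorname{out}_{\rho'}(y)=v\}\le C(R/r)^\alpha w(u)\hat w(v)$$

*Proof.* The walk $y=uv$ has weight at most $Cw(u)\hat w(v)$. Any other $y$ has a nonempty middle part between $u$ and $v$, running from some $a'$ to some $b'\in B_{2R}$.

Let $a$ be the last site of $u$. We need $|a|\le\rho<|a'|$, which has probability at most $2\min(1,|a'-a|/r)$. The step from $a$ to $a'$ and the middle part thus contribute at most $2(\Gamma*J_r)(b'-a)$ for given $b'$. By Lemma 3.1 and (3.3),

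$$\sum_{b'\in B_{2R}}(\Gamma*J_r)(b'-a)\le C(R/r)^\alpha\tag{3.7}$$

This settles the case $v=\emptyset$.

If $v$ starts at $b$, we also need $|b'|\le\rho'<|b|$. It therefore suffices to prove

$$\sum_{b'\in B_{2R}}(\Gamma*J_r)(b'-a)\,J_R(b-b')\le C(R/r)^\alpha|b|^{-1-\alpha}$$

For the terms with $|b-b'|\ge|b|/4$ this follows from (3.7). In the other terms $|b|\le3R$ and $|b'-a|\ge R/2$. By (3.4) and (3.3) they sum to at most $Cr^{-\alpha}R^{\alpha-1}R^{-\alpha}$, as required. ∎

We call the replacement of $y$ by $\operatorname{in}_\rho(y)\operatorname{out}_{\rho'}(y)$ *shortening at $(r,R)$*. It only removes sites, so it preserves every avoidance constraint. Several walks can be shortened at once with independent radii, and the bounds of Lemma 3.3 then multiply.

Let $t(r)$ be the total weight of the ordered pairs of walks in $B_r$ that meet only at 0. Reversing the first walk turns a pair into a single path with a marked site, so $t(\infty)=Z\bar N$.

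**Lemma 3.4.** $Z\le C\delta^{-C}$.

*Proof.* Let $R=(4D)^nr\le\xi$, and let $h=(4D)^ir$ with $1\le i\le n-2$. Take a pair counted by $t(r)$. Extend the first walk by a path of $\mathcal M(r,h)$ and then by a path of $\mathcal M(4Dh,R)$. Extend the second by a path of $\mathcal M(h,4Dh)$. The new walks meet only at 0, and different $i$ give different pairs. By (3.6) and Lemma 3.2,

$$t(R)\ge c(n-2)(R/r)^\alpha t(r)$$

Fix $n$ with $c(n-2)\ge2$, and iterate from $t(1)\ge1$ up to scale $\xi$. This gives $Z\bar N\ge cZ^{1+\kappa}$ for some $\kappa>0$.

Since $\langle N\rangle\ge1/2$, we get $\beta Z'/Z=\langle N\rangle\ge cZ^\kappa$, that is, $-(Z^{-\kappa})'\ge c$. Integration from $\beta$ to $\beta_c$ gives $Z^{-\kappa}\ge c\delta$. ∎

## 4. UPPER BOUND ON THE AUTOCORRELATION TIME, BY RESAMPLING

Let $K\ge4D$ be even, and put $r_k=K^k$. Let $Q_k$ be the probability measure on $\mathcal M(r_k,r_{k+1})$ proportional to $\hat w$. Call $k$ *active* if two independent samples from $Q_k$ intersect with probability greater than $1/12$.

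The next lemma is the only place where $\alpha>1/2$ is used. Its first step is a counting bound of hyperscaling type (compare [14]).

**Lemma 4.1.** One can choose $K$, depending only on $J$, so that at least $cn-C$ of the indices $0,\dots,n-1$ are active whenever $r_n\le\xi$.

*Proof.* Let $t_4(r)$ be the weight of the ordered quadruples of walks in $B_r$ that pairwise meet only at 0. Join the first two walks into one path, and the last two into another. These paths have exactly one common site. The quadruple is therefore determined by the two paths up to translation, together with the difference of their starting points. That difference and the displacements of both paths lie in $B_{2r}$. By Lemma 3.1,

$$t_4(r)\le Cr^{1+2\alpha}\tag{4.1}$$

If $k<n$ is not active, four independent samples from $Q_k$ are pairwise disjoint with probability at least $1/2$. Append them to a quadruple in $B_{r_k}$. By (3.6) and Lemma 3.2,

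$$t_4(r_{k+1})\ge c_0K^{4\alpha}t_4(r_k)$$

with $c_0$ independent of $K$. Since $\alpha>1/2$, we may fix $p$ with $1+2\alpha<p<4\alpha$, and then $K$ with $c_0K^{4\alpha}\ge K^p$. The function $t_4$ is increasing and at least 1. By (4.1), at most $(1+2\alpha)n/p+C$ indices are inactive. ∎

We fix this $K$ from now on.

**Lemma 4.2.** There is $\theta\in(0,1]$ such that, for every walk $x$ and every real $r\in[1,\xi]$,

$$S_x\le CZ\,(r+r^{-\theta}\bar N_x)$$

*Proof.* The quantity $Z_xS_x$ is the total weight of the triples made of a continuation $y_1$ of $x$ and two further continuations $y_2,y_3$ of the extended walk. There is no constraint between $y_2$ and $y_3$. Translate the site where the three meet to 0, and reverse $y_1$, so that all three are walks. Let $e$ be the new position of the last site of $x$, and $X_e$ the set of new positions of its other sites.

For fixed $e$, call $(y_1,y_2)$ *admissible* if $y_1$ ends at $e$, both walks avoid $X_e$, and they meet only at 0. Let $W_e$ be the weight of the admissible pairs. A continuation of $x$ visits each site at most once, so

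$$W_e\le Z_x,\qquad\sum_eW_e=Z_x\bar N_x\tag{4.2}$$

If $W_e>0$, let $\mathbb P_e$ choose an admissible pair in proportion to its weight, and choose $y_3$ independently from $\pi$. Let $A$ be the event that $y_3$ avoids $X_e$ and meets $y_1$ only at 0. Then

$$Z_xS_x=Z\sum_eW_e\,\mathbb P_e(A)\tag{4.3}$$

Let $n$ be the largest integer with $r_n\le r$, and suppose that $|e|\ge2r_n$. Let $A_k$ be the event that $\operatorname{in}_{r_k}(y_3)$ avoids $X_e$ and meets $\operatorname{in}_{r_k}(y_1)$ only at 0. These events decrease in $k$ and contain $A$. We claim that for every active $k$ with $1\le k<n$,

$$\mathbb P_e(A_{k-1}\setminus A_{k+1})\ge c\,\mathbb P_e(A_{k-1})\tag{4.4}$$

Shorten all three walks at $(r_k,r_{k+1})$. The segments $\operatorname{in}_{r_{k-1}}(y_i)$ do not change. The first walk still ends at $e$, because $|e|\ge2r_{k+1}$. So admissibility and the event $A_{k-1}$ are preserved.

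Let $\mathcal D$ be the set of admissible triples in $A_{k-1}$ of the form $(u_iv_i)_{i=1,2,3}$, with $u_i\subset B_{r_k}$ and $v_i\in\mathcal M(r_{k+1},\infty)\cup\{\emptyset\}$. By Lemma 3.3,

$$W_eZ\,\mathbb P_e(A_{k-1})\le C\sum_{\mathcal D}\prod_{i=1}^3w(u_i)\hat w(v_i)\tag{4.5}$$

In a member of $\mathcal D$, none of the three walks has a site in the annulus $B_{r_{k+1}}\setminus B_{r_k}$. We insert paths $m_i$ of that annulus between $u_i$ and $v_i$, in one of two ways.

1. If a sample from $Q_k$ meets $X_e$ with probability at least $1/24$, take $m_1=m_2=\emptyset$ and any $m_3$ that meets $X_e$.
2. Otherwise take $m_2=\emptyset$ and any intersecting pair $m_1,m_3$ such that $m_1$ avoids $X_e$. Since $k$ is active, these pairs have $Q_k\times Q_k$ probability at least $1/24$.

In both cases the new triple is admissible and belongs to $A_{k-1}\setminus A_{k+1}$. It determines the original triple and the inserted paths. By Lemma 3.2 the allowed insertions have total $\hat w$-weight at least $c$. Comparing (3.6) with (4.5) proves (4.4).

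Apply (4.4) along the active indices of the more frequent parity. Lemma 4.1 then gives $\mathbb P_e(A)\le Ce^{-cn}\le Cr^{-\theta}$. There are at most $4r$ values of $e$ with $|e|<2r_n$, and for these we use $\mathbb P_e(A)\le1$. The lemma follows from (4.2) and (4.3). ∎

*Proof of the Upper Bound in Theorem 3.1.* Let $\beta'=(\beta+\beta_c)/2$. By Jensen's inequality,

$$(\beta'/\beta)^{\bar N_x-1}\le Z_x(\beta')/Z_x(\beta)\le Z(\beta')$$

Lemma 3.4 now gives $\bar N_x\le C\delta^{-1}\log(1/\delta)$ for every $x$. Take $r=\delta^{-1/2}\le Z\le\xi$ in Lemma 4.2. Then $\sup_xS_x\le CZ\delta^{-1+\theta/4}$, and Proposition 2.1(a) applies. ∎

We record a static consequence for use in the next section.

**Corollary 4.1.** There is $\eta>0$ such that $Z/\bar N\ge cZ^\eta$.

*Proof.* Take $x=\mathbf 0$ and $r=\bar N^{1/2}$ in Lemma 4.2. By (2.2), $\bar N^2\le CZ\bar N^{1-\theta/2}$. So $\eta=\theta/(2+\theta)$ will do. ∎

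## 5. LOWER BOUND ON THE AUTOCORRELATION TIME, BY RELATIVE ENTROPY

Choose a pair of walks $(y,y')$ meeting only at 0, with probability $w(y)w(y')/t(\infty)$. Let $\nu$ be the law of $y$. Thus $\nu$ describes a walk as seen from a marked site on it, while $\pi$ describes a walk as seen from its end. Let $H=\sum_y\nu(y)\log[\nu(y)/\pi(y)]$.

**Lemma 5.1.** $\tau\ge(M/18)\,\bar N^2e^H$.

*Proof.* The walks with positive first step have $\pi$-measure less than $1/2$, and so do those with negative first step. Proposition 2.1(c) therefore applies. The Schwarz inequality on level 1 gives $S_{\mathbf 0}-Z\ge(Z-1)^2/(\beta Z)\ge Z/8$. Hence $S_{\mathbf 0}\le9(S_{\mathbf 0}-Z)$, and $\tau\ge MS_{\mathbf 0}/18$.

Let $\bar y$ be the reversal of $y$, translated to start at 0. Then $\nu(y)=\pi(y)Z_{\bar y}/\bar N$. Reversal preserves $\pi$, so by Jensen's inequality

$$\frac{S_{\mathbf 0}}{\bar N^2}=\sum_y\nu(y)\frac{\nu(y)}{\pi(y)}\ge e^H\qquad∎$$

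Let $E(r,R)$ be the event that $\operatorname{in}_r(y)=\operatorname{in}_R(y)$. It says that $y$ either never leaves $B_r$, or first leaves it by a step that lands outside $B_R$.

**Lemma 5.2.** Let $4Dr\le R\le\xi$, with $R$ divisible by 8. Then, for every walk $u\subset B_r$,

$$\pi\big(E(r,R)\mid\operatorname{in}_r(y)=u\big)\le C_2(r/R)^\alpha\tag{5.1}$$

Moreover,

$$\nu(E(r,R))\ge c_2(R/r)^\alpha\,t(r)/t(R)\tag{5.2}$$

*Proof.* The walks in $E(r,R)$ with $\operatorname{in}_r(y)=u$ have weight at most $w(u)(1+CR^{-\alpha}Z)\le Cw(u)R^{-\alpha}Z$. Every walk $uv$ with $v\in\mathcal M(r,\infty)$ has $\operatorname{in}_r(uv)=u$. By (3.6) and Lemma 3.2, these walks have total weight at least $cw(u)r^{-\alpha}Z$. This proves (5.1).

Let $O$ be the sum of $\hat w(v)\hat w(v')$ over disjoint $v,v'\in\mathcal M(R,\infty)\cup\{\emptyset\}$. Shortening both walks of a pair at $(R/4,R)$ gives

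$$t(\infty)\le C\,t(R/4)\,O\le C\,t(R)\,O$$

Now take $(u,u')$ counted by $t(r)$, a path $m\in\mathcal M(r,R)$, and $(v,v')$ counted by $O$. The walks $y=uv$ and $y'=u'mv'$ meet only at 0, and $y\in E(r,R)$. By (3.6) and Lemma 3.2,

$$t(\infty)\,\nu(E(r,R))\ge c\,t(r)(R/r)^\alpha O$$

Dividing the two estimates gives (5.2). ∎

*Completion of the Proof of Theorem 3.1.* Fix a multiple $L$ of 8 with $L\ge4D$ and $c_2L^{\eta\alpha/2}\ge2C_2$. Let $n$ be the largest integer with $L^n\le\xi$. For $0\le i<n$ put

$$E_i=E(L^i,L^{i+1}),\qquad\Delta_i=L^{2\alpha}\,t(L^i)/t(L^{i+1})$$

Each $\Delta_i$ is at most $L^{2\alpha}$. On the other hand, Corollary 4.1 gives

$$\prod_{i<n}\Delta_i\ge\frac{L^{2\alpha n}}{Z\bar N}\ge\frac{cZ}{\bar N}\ge cL^{\eta\alpha n}$$

So $\Delta_i\ge L^{\eta\alpha/2}$ for at least $\eta n/4-C$ indices. For these indices (5.2) gives $\nu(E_i)\ge2C_2L^{-\alpha}$.

Let $\mathcal F_i$ be generated by $\operatorname{in}_{L^i}(y)$. These $\sigma$-fields increase, and $E_i\in\mathcal F_{i+1}$. By (5.1), $\pi(E_i\mid\mathcal F_i)\le C_2L^{-\alpha}$ everywhere. The chain rule for relative entropy, Pinsker's inequality and Jensen's inequality give

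$$H\ge2\sum_{i<n}\mathbb E_\nu\Big[\big(\nu(E_i\mid\mathcal F_i)-\pi(E_i\mid\mathcal F_i)\big)^2\Big]\ge2C_2^2L^{-2\alpha}\left(\frac{\eta n}4-C\right)$$

Thus $H\ge\varepsilon\log Z-C$ for some $\varepsilon>0$, which we may take at most $\theta/4$. By Lemma 5.1 and (2.2),

$$\tau/M\ge c\bar N^2Z^\varepsilon\ge c\langle N\rangle^{2+\varepsilon}\qquad∎$$

## 6. SHARP BOUNDS FOR GENERAL SUB-CAYLEY TREES

We now return to the unweighted trees of [2]. Constants may depend on the tree and on $M$.

**Theorem 6.1.** Let $\gamma\ge1$, and consider the unweighted sub-Cayley trees with $c_N\asymp\mu^NN^{\gamma-1}$.

(a) Every such tree satisfies $\tau\gtrsim\langle N\rangle^\gamma\sum_{1\le n\le\langle N\rangle}n^{1-\gamma}$. The right side has order $\langle N\rangle^2$ if $\gamma<2$, order $\langle N\rangle^2\log\langle N\rangle$ if $\gamma=2$, and order $\langle N\rangle^\gamma$ if $\gamma>2$.

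(b) For every $a\in[0,\gamma-1]$ there is such a tree with $\tau\asymp\langle N\rangle^\gamma\sum_{1\le n\le\langle N\rangle}n^{-a}$.

The choice $a=\gamma-1$ attains the bound in (a), and $a=0$ attains the upper bound in (1.1). In general (b) gives $z=1+\gamma-\min(a,1)$. Together with the upper bound of [2], this yields:

**Corollary 6.1.** The set of dynamic exponents of these trees is exactly $[\max(2,\gamma),\,1+\gamma]$.

Part (a) combines a bottleneck estimate of the kind used in [3] with the cutset argument of Nash-Williams [15]. Most of the work is in (b).

*Proof of Theorem 6.1(a).* We have $\beta<1$ and $Z\asymp\langle N\rangle^\gamma$, and we may assume $Z\ge4$. The vertices with $\pi(V_x)>1/2$ form a finite chain. The last of them has a child $x$ with $1/(4M_c)\le\pi(V_x)\le1/2$. In particular $Z_x\ge Z/(4M_c)$.

For $1\le n\le c\langle N\rangle$ with $c$ small, we have $\sum_{k<n}\beta^kc_k\le Z_x/2$. The descendants $y$ of $x$ at level $|x|+n$ therefore satisfy $\sum_y\beta^nZ_y\ge Z_x/2$. There are at most $c_n$ of them, so

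$$\sum_y\beta^nZ_y^2\ge\frac{Z_x^2}{4\beta^nc_n}\ge cZ_x^2n^{1-\gamma}$$

Sum over $n$ and apply Proposition 2.1(b) with $U=V_x$. ∎

For (b) we construct trees of words. Given $a\ge0$, fix an integer $q\ge\max(2,2^a)$. Choose $\mathcal K\subset\{0,1,2,\dots\}$ with $|\mathcal K\cap[0,k)|=\lfloor ka/\log_2q\rfloor$ for all integers $k\ge0$.

In a word over $\{0,1,\dots,q\}$, call the nonzero letters *markers*. Each marker except the leftmost has a *rank*, which is the number of zeros separating it from the preceding marker. Call a word *legal* if each marker different from 1 is either the leftmost marker, or is the first marker of some rank belonging to $\mathcal K$.

Deleting the first or the last letter preserves legality. The legal words, ordered by extension, therefore form a sub-Cayley tree $F_a$. Their mirror images form a sub-Cayley tree $F_a^*$ with the same $c_N$.

**Lemma 6.1.** Let $\mathcal R$ be the set of ranks occurring in a uniformly random word of $\{0,1\}^n$. Let $d_n$ be the size of the symmetric difference of $\mathcal R$ and $\{k\ge0:2^k<n\}$. Then $\sup_{n\ge1}\mathbb E\lambda^{d_n}<\infty$ for every $\lambda\ge1$.

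*Proof.* In an infinite random binary word, successive ranks are independent and equal $k$ with probability $2^{-k-1}$. At most $n$ of them occur in the first $n$ letters. At least $n/4$ occur there, except with probability $Ce^{-cn}$.

Distinct values $k_1,\dots,k_j$ all belong to $\mathcal R$ with probability at most $\prod_in2^{-k_i}$. So the number $d^+$ of $k\in\mathcal R$ with $2^k\ge n$ satisfies

$$\mathbb E\lambda^{d^+}\le\prod_{2^k\ge n}(1+\lambda n2^{-k})\le e^{2\lambda}$$

If $d_n-d^+\ge j\ge1$, then some $k$ with $2^k<2^{1-j}n$ is missing from $\mathcal R$. This requires $2^j<2n$, and has probability at most

$$Ce^{-cn}+\sum_{2^k<2^{1-j}n}\exp(-n2^{-k}/8)\le C\exp(-c2^j)$$

The Schwarz inequality combines the two bounds. ∎

**Lemma 6.2.** The tree $F_a$ has $c_N\asymp2^NN^a$. At an activity $\beta\in[1/4,1/2)$, with $\Lambda=(1-2\beta)^{-1}$,

$$\|I\|^2\le C\Lambda^{1+a}\sum_{1\le n\le\Lambda}n^{-a}$$

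*Proof.* For a legal word $x$, let $\mathcal U_x$ be the set of ranks in $\mathcal K$ that do not occur in $x$. For real $n\ge1$ put

$$u_x(n)=q^{\#\{k\in\mathcal U_x:\,2^k<n\}}$$

Then $u_{\mathbf 0}(n)\asymp n^a$, and $1\le u_x(n')/u_x(n)\le C(n'/n)^a$ for $n'\ge n$.

Classify the $n$-letter extensions of $x$ by the binary word that records the positions of their markers. Let $\mathcal R$ be the set of ranks of that binary word. The number of extensions in the class lies between $q^{|\mathcal R\cap\mathcal U_x|}$ and $q^{1+|\mathcal R\cap\mathcal U_x|}$. The possible extra factor comes from the leftmost new marker.

By Lemma 6.1, with Jensen's inequality for the lower bound, $x$ has $\asymp2^nu_x(n)$ extensions of length $n$, uniformly in $x$. This gives the claim about $c_N$. It also gives $Z_x\asymp\Lambda u_x(\Lambda)$.

An extension $y$ in the class has $\mathcal U_y\subset\mathcal U_x\setminus\mathcal R$. Hence $Z_y\le Cq^{d_n}Z_x/u_x(n\wedge\Lambda)$. By Lemma 6.1 with $\lambda=q^3$, the extensions of length $n\ge1$ contribute to $S_x$ at most

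$$C(2\beta)^n\Lambda\,\frac{u_x(\Lambda)u_x(n)}{u_x(n\wedge\Lambda)^2}\le C(2\beta)^n\Lambda\max(\Lambda/n,\,n/\Lambda)^a$$

The terms with $n>\Lambda$ sum to at most $C\Lambda^2$, and the term $n=0$ is $Z_x\le C\Lambda^{1+a}$. Both are within the asserted bound. Now apply Proposition 2.1(a). ∎

*Proof of Theorem 6.1(b).* Put $b=\gamma-1-a$. Let $G$ be the tree of pairs $(y_1,y_2)\in F_a\times F_b^*$ of words of equal length. It is sub-Cayley. Its counts are $c_N=c_N'c_N''\asymp4^NN^{\gamma-1}$, where $c'$ and $c''$ refer to the two factors. Put $\Lambda=(1-2\sqrt\beta)^{-1}\asymp\langle N\rangle$.

For a function $g$ on $G$, define a function on $F_a$ by

$$\tilde g(y_1)=\Big(\beta^{|y_1|/2}\sum_{y_2}g(y_1,y_2)^2\Big)^{1/2}$$

The norm of $g$ at activity $\beta$ equals the norm of $\tilde g$ at activity $\sqrt\beta$. A word of $F_b^*$ has at most $c_n''$ extensions of length $n$, and $\beta^{n/2}c_n''\le C\Lambda^b$ for all $n$. Minkowski's inequality therefore gives $\widetilde{Ig}\le C\Lambda^{b/2}I\tilde g$ pointwise. By Lemma 6.2 and Proposition 2.1(a),

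$$\tau\lesssim\Lambda^\gamma\sum_{1\le n\le\Lambda}n^{-a}$$

For the converse, note that appending a binary word to a legal word gives a legal word. So in $F_b^*$ a binary word can be followed by any word of $F_b^*$.

For $1\le n\le\Lambda$, let $P_n$ be the set of vertices of $G$ at level $n$ whose second word is binary. Then $w(P_n)\le Cn^a$, whereas

$$\sum_{y\in P_n}w(y)Z_y=\sum_{m\ge0}\beta^{n+m}c'_{n+m}\,2^nc''_m\ge c\Lambda^\gamma$$

By the Schwarz inequality, $\sum_{y\in P_n}w(y)Z_y^2\ge c\Lambda^{2\gamma}n^{-a}$. Since $Z\asymp\Lambda^\gamma$, we obtain

$$S_{\mathbf 0}-Z\ge c\Lambda^\gamma\sum_{1\le n\le\Lambda}n^{-a}$$

Each child $x$ of the root has $\pi(V_x)\le\beta<1/2$. Proposition 2.1(c) gives the matching lower bound. ∎
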